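\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Qbar}{\overline{Q}}
\newcommand{\sigmabar}{\overline{\sigma}}
\newcommand{\dlyap}{\mathsf{dlyap}}
\newcommand{\Proj}{\mathsf{Proj}}
\newcommand{\LSTDQ}{\mathsf{LSTDQ}}
\DeclareMathOperator{\Tr}{tr}
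\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Analysis of Approximate Policy Iteration\\ for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Krauth, Tu, and Recht that
least-squares policy iteration learns the optimal controller of the Linear
Quadratic Regulator (LQR) to accuracy $\varepsilon$ from
$\widetilde{O}((n+d)^3\varepsilon^{-2}\log(1/\varepsilon))$ samples, where $n$
and $d$ are the state and input dimensions. One regression bound, which does not
involve the policy being evaluated, shows that each temporal difference estimate
is an exact $Q$-function for a slightly perturbed stage cost. The rest follows
from monotonicity in the semidefinite order. The same proof lowers the burn-in
time from $(n+d)^4$ to $(n+d)^3$ and covers the version of the algorithm that
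reuses a single batch of data.
\end{abstract}

\section{Introduction}

The Linear Quadratic Regulator (LQR) is one of the few continuous control
problems on which classical reinforcement learning algorithms have end-to-end
guarantees. For least-squares policy iteration (LSPI)~\cite{lagoudakis03}, the
guarantee is the main theorem of Krauth, Tu, and
Recht~\cite[Theorem~2.2]{krauth19}. Starting from any stabilizing controller,
$O(\log(1/\varepsilon))$ iterations with
$\widetilde{O}((n+d)^3/\varepsilon^2)$ samples each bring LSPI within
$\varepsilon$ of the optimal controller, and every intermediate controller is
stabilizing.

Their proof draws on a considerable amount of machinery. Policy evaluation is
handled with a block martingale small-ball theorem, Gaussian hypercontractivity,
a self-normalized martingale inequality, and the Hanson--Wright inequality.
Policy improvement is handled by showing that exact policy iteration contracts
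in Thompson's metric, and then comparing each approximate step with an exact one
through perturbation bounds for gains, matrix powers, and Lyapunov equations.

In this paper we prove the theorem without these tools. Our argument has three
steps.
\begin{enumerate}
\item The data enter policy evaluation only through a linear regression that
does not depend on the policy. Two scalar Chernoff bounds and a net control its
error in operator norm.
\item The regression error acts as a perturbation of the stage cost. Since
$Q$-functions are monotone in the stage cost, the estimate $\Qh$ of $Q$ satisfies
$(1-\theta)Q \preceq \Qh \preceq (1+\theta)Q$ for a small $\theta$.
\item Acting greedily on such an estimate yields a Lyapunov inequality, which
proves stability and compares the new policy with every other policy. Comparison
with the initial policy keeps the iterates bounded, and comparison with the
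optimal policy gives convergence.
\end{enumerate}
We use only textbook facts about LQR and Gaussian variables, and the volume bound
for nets. Because the first step is uniform over policies, we never need a policy
to be independent of the data used to evaluate it. We thereby also answer two
questions raised in~\cite{krauth19}: the guarantee holds when one batch of data
is reused in every iteration, and the $(n+d)^4$ burn-in can be reduced.

\section{Main Results}

We work with the linear system
\begin{align}
  x_{t+1} = A x_t + B u_t + w_t \:, \quad w_t \sim \calN(0,\sigma_w^2 I) \:,
  \quad x_0 \sim \calN(0,\Sigma_0) \:, \label{eq:dynamics}
\end{align}
where $x_t \in \R^n$, $u_t \in \R^d$, and $(A,B)$ is unknown. The goal is to
minimize the long-run average of $x_t^\T S x_t + u_t^\T R u_t$, for given
positive definite $S$ and $R$. A policy $u = Kx$ is \emph{stabilizing} if
$A_K := A+BK$ has spectral radius less than one. We are given a stabilizing
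$K_0$, and all data are collected with the inputs
\begin{align}
  u_t = K_0 x_t + \eta_t \:, \quad \eta_t \sim \calN(0,\sigma_\eta^2 I) \:,
  \quad 0 < \sigma_\eta \leq \sigma_w \:. \label{eq:inputs}
\end{align}
The initial state and all noise vectors are independent. A \emph{block} $\calD$
of length $T$ consists of the transitions $(x_t,u_t,x_{t+1})$ at $T$ fixed
consecutive times $t \geq 1$. Sums over $t$ always range over a block.

\paragraph{Notation.}
We write $\Sym^k$ for the symmetric $k \times k$ matrices and $\norm{\cdot}$ for
the Euclidean or operator norm. The letter $c$ stands for a sufficiently large
universal constant, which may differ between statements. For $X$ of spectral
radius less than one, $\dlyap(X,Y) := \sum_{j \geq 0} (X^j)^\T Y X^j$. We set
\begin{align*}
  p := n+d \:, \quad
  z_t := \begin{bmatrix} x_t \\ u_t \end{bmatrix} , \quad
  M := \begin{bmatrix} A & B \end{bmatrix} , \quad
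  C := \begin{bmatrix} S & 0 \\ 0 & R \end{bmatrix} , \quad
  \mu := \lambda_{\min}(C) \:.
\end{align*}
For $Q \in \Sym^p$, its restriction to a policy $K$ and, when $Q \succ 0$, its
greedy policy are
\begin{align*}
  Q[K] := \begin{bmatrix} I \\ K \end{bmatrix}^\T Q
          \begin{bmatrix} I \\ K \end{bmatrix} , \qquad
  G(Q) := -Q_{22}^{-1} Q_{12}^\T \:.
\end{align*}
Completing the square shows that $Q[G(Q)] \preceq Q[K]$ for every $K$. A
stabilizing $K$ has value function $V_K := \dlyap(A_K, C[K])$ and $Q$-function
$Q_K := C + M^\T V_K M$. Thus, for every $K'$,
\begin{align}
  Q_K[K'] = C[K'] + A_{K'}^\T V_K A_{K'} \:, \qquad Q_K[K] = V_K \:, \qquad
  C[K'] \succeq \mu I \:. \label{eq:bellman}
\end{align}
We abbreviate $A_{K_i}, V_{K_i}, Q_{K_i}$ to $A_i, V_i, Q_i$, and likewise for the
optimal policy $K_\star$. From classical LQR theory we use that $K_\star$ is
stabilizing, that $K_\star = G(Q_\star)$, and that $V_\star \preceq V_K$ for all
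stabilizing $K$. Our bounds involve
\begin{align*}
  \kappa := \frac{\norm{V_0}}{\mu} \geq 1 \:, \qquad
  \ell := \log\frac{\norm{V_0}}{\lambda_{\min}(V_\star)} \:, \qquad
  \sigmabar^2 := \norm{\Sigma_0} + \norm{P_\infty} \geq \sigma_w^2 \:,
\end{align*}
where $P_\infty := \dlyap(A_0^\T, \sigma_w^2 I + \sigma_\eta^2 BB^\T)$ is the
stationary state covariance. Finally, we call a policy $K$ \emph{admissible} if
it is stabilizing and $V_K \preceq 2V_0$.

\subsection{Least-Squares Temporal Difference Learning (LSTD-Q)}

Given a block $\calD$ and a policy $K$, the estimate $\LSTDQ(\calD,K)$ is the
solution $Q \in \Sym^p$ of the square linear system
\begin{align}
  \sum_t z_t z_t^\T \Big( z_t^\T Q z_t - x_{t+1}^\T Q[K] x_{t+1}
  + \sigma_w^2 \Tr Q[K] \Big) = \sum_t z_t z_t^\T \big( z_t^\T C z_t \big) \:,
  \label{eq:lstdq}
\end{align}
with the pseudo-inverse used if the system is singular. This is the estimator
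of~\cite{krauth19}, written without vectorization. It is followed by the
Frobenius projection $\Proj_\mu$ onto $\{Q : Q \succeq \mu I\}$, which raises
every eigenvalue below $\mu$ to $\mu$. Our first result bounds the relative error
for all admissible policies at once.

\begin{thm}
\label{thm:lstdq}
Fix $\theta,\delta \in (0,1)$, and let $\calD$ be a block whose length satisfies
\begin{align*}
  T \geq c\, \frac{\kappa^5}{\theta^2}\,
  \frac{\sigma_w^2 \sigmabar^2}{\sigma_\eta^4}\, (n+d)^3 \log^2(2T/\delta) \:.
\end{align*}
With probability at least $1-\delta$, simultaneously for all admissible $K$, the
estimate $\Qh = \Proj_\mu(\LSTDQ(\calD,K))$ satisfies
\begin{align}
  (1-\theta) Q_K \preceq \Qh \preceq (1+\theta) Q_K \:. \label{eq:sandwich}
\end{align}
\end{thm}

We prove Theorem~\ref{thm:lstdq} in Appendix~\ref{sec:lstdq}.

\subsection{Least-Squares Policy Iteration (LSPI)}

Given blocks $\calD_0,\dots,\calD_{N-1}$ of length $T$, LSPI computes
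\begin{align}
  \Qh_i = \Proj_\mu(\LSTDQ(\calD_i,K_i)) \:, \qquad K_{i+1} = G(\Qh_i) \:,
  \qquad i = 0,\dots,N-1 \:. \label{eq:lspi}
\end{align}
In the terminology of~\cite{krauth19}, $\mathsf{LSPIv1}$ uses the same block in
every iteration, while $\mathsf{LSPIv2}$ collects a new block each time, with or
without resetting the system. The main theorem covers both.

\begin{thm}
\label{thm:lspi}
Fix $\varepsilon > 0$ and $\delta \in (0,1)$, and let $K_0$ be stabilizing. Run
$\mathsf{LSPIv1}$ or $\mathsf{LSPIv2}$ for $N \geq 1$ iterations with blocks of
length $T$, where
\begin{align}
  N &\geq 1 + \kappa \log\left( \frac{4\kappa^{3/2}\ell}{\varepsilon} \right) ,
  \label{eq:N} \\
  T &\geq c\, \kappa^9 \max\left\{ 1, \frac{\kappa}{\varepsilon^2} \right\}
  \frac{\sigma_w^2 \sigmabar^2}{\sigma_\eta^4}\, (n+d)^3 \log^2(2NT/\delta) \:.
  \label{eq:T}
\end{align}
With probability at least $1-\delta$, the policies $K_1,\dots,K_N$ are all
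stabilizing and $\norm{K_N - K_\star} \leq \varepsilon$.
\end{thm}

The proof is in Appendix~\ref{sec:lspi}. Let us check that this recovers
Theorem~2.2 of~\cite{krauth19}, which has the same conclusion for
$\mathsf{LSPIv2}$. That theorem assumes $d \leq n$, $\norm{S},\norm{R} \geq 1$,
and
$\varepsilon \leq 5(L/\mu)^2 \min\{1,\, 2\ell/e,\, \norm{V_\star}^2/(8\mu^2\ell)\}$,
where
\begin{align*}
  L := \max\{\norm{S},\norm{R}\}
  + 2(\norm{A}^2+\norm{B}^2+1)\max\{1,\norm{V_0}\} \:.
\end{align*}
Note that $L \geq 1$ and $L/\mu \geq 2\kappa$.

\paragraph{Rollout length.}
Up to polylogarithmic factors, which absorb our $\log^2(2NT/\delta)$, the length
required in~\cite{krauth19} is at least
\begin{align*}
  \frac{\sigma_w^2\sigmabar^2}{\sigma_\eta^4}
  \max\left\{ L^2 \left(\frac{L}{\mu}\right)^{17} (n+d)^4 ,\;
  L^4 \left(\frac{L}{\mu}\right)^{42} \frac{(n+d)^3}{\varepsilon^2} \right\} .
\end{align*}
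This dominates \eqref{eq:T} term by term.

\paragraph{Number of iterations.}
Here the printed statement needs a small correction. Let
$N_0(\varepsilon) := \lceil (1+L/\mu)\log(2\ell/\varepsilon) \rceil$. The proof
in~\cite[Corollary~B.4]{krauth19} reaches error $5(L/\mu)^2\varepsilon$ after
$N_0(\varepsilon)+1$ iterations, and $\varepsilon$ is then rescaled. The count
established there for error $\varepsilon$ is therefore
\begin{align*}
  N = 1 + \left\lceil (1+L/\mu)
  \log\left( 10 (L/\mu)^2 \ell / \varepsilon \right) \right\rceil ,
\end{align*}
and this satisfies \eqref{eq:N} on the whole allowed range of $\varepsilon$.

The printed statement keeps the count $N_0(\varepsilon)+1$ without rescaling.
This also satisfies \eqref{eq:N} when $\varepsilon \leq \ell\kappa^{-3/2}$, since
then $N_0(\varepsilon) \geq \kappa\log(4\ell^2/\varepsilon^2)
\geq \kappa \log(4\kappa^{3/2}\ell/\varepsilon)$. However, it is not sufficient on
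the whole range. Take the scalar problem $A = 1/2$, $B = 10^{-2}$, $S = 10^4$,
$R = 1$, $K_0 = 0$, for which $V_0 = 4S/3$ and $V_\star = (1+\sqrt{65})S/8$. The
allowed value $\varepsilon = 2\ell \approx 0.33$ gives $N = 1$. As $T \to \infty$,
Theorem~\ref{thm:lstdq} shows that $K_1 \to G(Q_0) \approx -28.57$ in probability,
whereas $K_\star \approx -26.56$.

\section{Related Work}

The closest work is that of Krauth et al.~\cite{krauth19}, whose setting and
algorithms we adopt. It builds on the analyses of temporal difference learning
for LQR by Tu and Recht~\cite{tu18} and Abbasi-Yadkori et al.~\cite{abbasi19}.
We know of no other proof of its sample complexity bound.

For policy evaluation, the interpretation of LSTD as exact evaluation in a
least-squares model is due to Boyan~\cite{boyan99} and Parr et al.~\cite{parr08}.
Pang and Jiang~\cite{pang21} use a policy-independent regression to design a
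variant of LSPI for LQR that reuses its data, and prove that it converges, without
a rate. For discounted continuous-time LQR, Yao and Zhu~\cite{yao26} control all
iterates on a single event by bounding the error of one policy-independent
empirical matrix. We follow the same principle. Measuring the regression error
from operator norm to operator norm is what lets us keep the $(n+d)^3$ rate and
pass directly to the semidefinite order.

Our regression bound is a direct instance of two known techniques. One is the
small-ball method of Mendelson~\cite{mendelson15}, which Simchowitz et
al.~\cite{simchowitz18} adapted to trajectories and which is also used
in~\cite{krauth19}. The other is the offset process of Liang et
al.~\cite{liang15}, whose martingale form appears in Ziemann and
Tu~\cite{ziemann22}. In our setting each reduces to a one-dimensional Gaussian
computation, which we carry out in full.

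For policy improvement, using the old value function as a Lyapunov function for
the new policy goes back to Kleinman~\cite{kleinman68} and Hewer~\cite{hewer71}.
Comparing a step of policy iteration with a step of value iteration is classical
for discounted problems~\cite{bertsekas96}, and is used for the exact iteration
in~\cite{krauth19}. Multiplicative error bounds as a substitute for discounting
appear in the relaxed dynamic programming of Lincoln and
Rantzer~\cite{lincoln06}. Among later analyses of inexact policy iteration for
LQR, Pang and Jiang~\cite{pang21} allow any stabilizing initial policy but give no
explicit error tolerance, while Rodr\'iguez et al.~\cite{rodriguez26} give explicit
constants and matching lower bounds in a neighborhood of $K_\star$.
Theorem~\ref{thm:lspi} requires a bound that is both global and explicit.

\section{Conclusion}

We derived the finite-time guarantee for LSPI on LQR from one regression bound
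and the monotonicity of value functions. The argument bypasses the Frobenius-norm
bound for LSTD-Q in~\cite{krauth19}, and we have not revisited that bound or the
application to regret. It would be interesting to determine whether $(n+d)^3$ is
the right dependence on dimension when the controller error is measured in
operator norm.

\appendix

\section{Analysis for LSTD-Q}
\label{sec:lstdq}

Fix a block of length $T$, and let $\calF_t := \sigma(z_0,\dots,z_t)$ and
$m_t := M z_t$, so that $x_{t+1} = m_t + w_t$. For $V \in \Sym^n$, the noise in
the next value is
\begin{align}
  \xi_t(V) := x_{t+1}^\T V x_{t+1} - m_t^\T V m_t - \sigma_w^2 \Tr V \:.
  \label{eq:xi}
\end{align}
Fitting a quadratic form $z_t^\T E z_t$ to this noise by least squares leads to
the normal equations
\begin{align}
  \sum_t z_t z_t^\T \big( z_t^\T E z_t - \xi_t(V) \big) = 0 \:, \qquad
  E \in \Sym^p \:. \label{eq:normal}
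\end{align}
The following lemma is the only probabilistic step in the paper.

\begin{lem}
\label{lem:regression}
Fix $r,\delta \in (0,1)$ and suppose that
$T \geq c\, r^{-2} \kappa^3 \sigma_w^2 \sigmabar^2 \sigma_\eta^{-4}\, p^3
\log^2(2T/\delta)$.
With probability at least $1-\delta$, for every $V \in \Sym^n$ the equations
\eqref{eq:normal} have a unique solution $\calE(V)$, which is linear in $V$ and
satisfies $\norm{\calE(V)} \leq r\norm{V}$.
\end{lem}

\begin{proof}
For $H \in \Sym^p$ and $V \in \Sym^n$, write $h_t := z_t^\T H z_t$ and
$\xi_t := \xi_t(V)$. It suffices to show that
\begin{align}
  F(H,V) := \sum_t \big( r h_t^2 - h_t \xi_t \big) > 0
  \quad \text{whenever } \norm{H} = \norm{V} = 1 \:. \label{eq:offset}
\end{align}
Indeed, \eqref{eq:offset} forces $\sum_t h_t^2 > 0$ for all $H \neq 0$, so
\eqref{eq:normal} is nonsingular. If $\norm{V} = 1$ and $E = \calE(V) \neq 0$,
then the inner product of \eqref{eq:normal} with $H = E/\norm{E}$ gives
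$\sum_t h_t\xi_t = \norm{E}\sum_t h_t^2$, and \eqref{eq:offset} yields
$\norm{E} < r$.

\medskip\noindent\emph{Step 1: the size of the data.}
Each term of the series defining $V_0$ is at most $V_0$, so
$\norm{\left[\begin{smallmatrix} I \\ K_0 \end{smallmatrix}\right] A_0^j}^2
\leq \kappa$ for all $j \geq 0$. Since
$\Cov(x_t) \preceq A_0^t \Sigma_0 (A_0^t)^\T + P_\infty$, we get
$\norm{\Cov(z_t)} \leq \kappa\sigmabar^2 + \sigma_\eta^2 \leq 2\kappa\sigmabar^2$.
The same bound then holds for $\Cov(m_t) \preceq \Cov(x_{t+1})$. All these vectors
are centered Gaussians. Define
\begin{align*}
  b := 4 p \kappa \sigmabar^2 \log(12pT/\delta) \:, \qquad
  \Omega := \big\{ \norm{z_t}^2, \norm{m_t}^2, \norm{x_{t+1}}^2 \leq b
  \text{ for all $t$ in the block} \big\} \:.
\end{align*}
The Gaussian tail bound, applied to each of at most $3pT$ coordinates, gives
$\Pr(\Omega) \geq 1-\delta/2$. Note also that $n\sigma_w^2 \leq b$.

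\medskip\noindent\emph{Step 2: excitation.}
In this step and the next, fix $H$ and $V$ of norm one. We have
$z_t - \E[z_t \mid \calF_{t-1}]
= \Gamma \left[\begin{smallmatrix} w_{t-1} \\ \eta_t \end{smallmatrix}\right]$
with $\Gamma := \left[\begin{smallmatrix} I & 0 \\ K_0 & I \end{smallmatrix}\right]$,
and $\norm{\Gamma^{-1}}^2 \leq 2(1+\norm{K_0}^2) \leq 2\kappa$. So, given
$\calF_{t-1}$, the vector $z_t$ is Gaussian with covariance at least $sI$, where
$s := \sigma_\eta^2/(2\kappa) \leq \sigma_w^2$.

Let $v$ be a unit eigenvector of $H$ with eigenvalue $\pm 1$. Conditionally, $z_t$
has the law of $y + \sqrt{s}\, g v$, with $g \sim \calN(0,1)$ independent of the
vector $y$. For fixed $y$ we then have $h_t = \pm s((g-a)^2 - a')$ for some reals
$a,a'$. The set of $g$ for which $\abs{h_t} \leq s/8$ has length
\begin{align*}
  2\sqrt{\max\{a'+1/8,\,0\}} - 2\sqrt{\max\{a'-1/8,\,0\}} \leq 1 \:,
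\end{align*}
and the density of $g$ is below $1/2$. Hence
$\Pr(\abs{h_t} > s/8 \mid \calF_{t-1}) \geq 1/2$. The number $Z$ of times at which
$\abs{h_t} > s/8$ therefore satisfies $\E\, 2^{-Z} \leq (3/4)^T$, and
\begin{align}
  \Pr\Big( \sum_t h_t^2 < \frac{s^2 T}{256} \Big) \leq \Pr(Z < T/4)
  \leq 2^{T/4} (3/4)^T \leq e^{-T/9} \:. \label{eq:excitation}
\end{align}

\medskip\noindent\emph{Step 3: noise.}
Work in an orthonormal eigenbasis of $V$, with eigenvalues $\nu_j \in [-1,1]$.
Then
$\xi_t = \sum_{j=1}^n \nu_j ( \sigma_w^2 (g_j^2-1) + 2\sigma_w m_{t,j}\, g_j )$,
where the coordinates $g_j$ of $w_t/\sigma_w$ are independent standard normals,
independent of $\calF_t$. For $\abs{a} \leq 1/4$ and $a' \in \R$,
\begin{align*}
  \E\, e^{a(g^2-1) + a' g}
  = \frac{e^{-a}}{\sqrt{1-2a}}\, e^{a'^2/(2-4a)} \leq e^{2a^2 + a'^2} \:.
\end{align*}
Let $\chi_t$ be the indicator of the $\calF_t$-measurable event
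$\{\norm{z_t}^2, \norm{m_t}^2 \leq b\}$, and put $\lambda := r/(12\sigma_w^2 b)$.
When $\chi_t = 1$ we have $\sigma_w^2 \abs{\lambda h_t} \leq 1/4$, and so
\begin{align*}
  \E\big[ e^{\lambda h_t \xi_t} \mid \calF_t \big]
  \leq \exp\big( \lambda^2 h_t^2 (2n\sigma_w^4 + 4\sigma_w^2\norm{m_t}^2) \big)
  \leq \exp( 6\sigma_w^2 b \lambda^2 h_t^2 ) = e^{\lambda r h_t^2/2} \:.
\end{align*}
By successive conditioning,
$\E \prod_t \chi_t\, e^{\lambda(h_t\xi_t - r h_t^2/2)} \leq 1$. With
$\alpha := rs^2/1024$, Markov's inequality gives
\begin{align}
  \Pr\Big( \Omega \cap \Big\{ \sum_t \big( h_t\xi_t - \tfrac{r}{2} h_t^2 \big)
  > \alpha T \Big\} \Big) \leq e^{-\lambda\alpha T} \:. \label{eq:noise}
\end{align}
On $\Omega$, and outside the events bounded in \eqref{eq:excitation} and
\eqref{eq:noise}, we have
$F(H,V) \geq \frac{r}{2}\sum_t h_t^2 - \alpha T \geq \alpha T$. Since
$\lambda\alpha \leq 1/9$, it follows that
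\begin{align}
  \Pr\big( \Omega \cap \{ F(H,V) < \alpha T \} \big)
  \leq 2e^{-\lambda\alpha T} \:. \label{eq:pointwise}
\end{align}

\medskip\noindent\emph{Step 4: a net.}
The quantity $1/(\lambda\alpha)$ is a universal constant times
$r^{-2}\kappa^3\sigma_w^2\sigmabar^2\sigma_\eta^{-4}\, p \log(12pT/\delta)$. For $c$
large, our hypothesis on $T$ thus implies first that $T \geq p$, and then that
\begin{align}
  \lambda\alpha T \geq p^2 \log(3T^2) + \log(4/\delta) \geq 1 \:.
  \label{eq:budget}
\end{align}
Choose $T^{-2}$-nets, in operator norm, of the unit spheres of $\Sym^p$ and
$\Sym^n$. The two spaces have total dimension at most $p^2$, so by the volume
bound we need at most $(3T^2)^{p^2}$ pairs of net points. By \eqref{eq:pointwise}
and \eqref{eq:budget}, with probability at least $1-\delta$ the event $\Omega$
holds and $F \geq \alpha T$ at every such pair.

On $\Omega$ we have $\abs{h_t} \leq b\norm{H}$ and $\abs{\xi_t} \leq 3b\norm{V}$
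for all $H$ and $V$. Moving a pair of unit-norm matrices to its nearest net pair
therefore changes each of the $T$ terms of $F$ by at most $8b^2/T^2$. This is less
than $\alpha$, because \eqref{eq:budget} and $\alpha \leq \sigma_w^4$ give
$\alpha T^2 \geq 1/(\lambda^2\alpha) \geq 144 b^2$. Hence \eqref{eq:offset} holds.
\end{proof}

We now interpret the regression error as a change in the stage cost.

\begin{proof}[Proof of Theorem~\ref{thm:lstdq}]
Work on the event of Lemma~\ref{lem:regression} with $r = \theta/(8\kappa)$, and
let $K$ be any admissible policy. Substituting \eqref{eq:xi} with $V = Q[K]$ turns
\eqref{eq:lstdq} into an instance of \eqref{eq:normal}. So \eqref{eq:lstdq} is
equivalent to
\begin{align}
  Q - M^\T Q[K] M = C + \calE(Q[K]) \:. \label{eq:perturbed}
\end{align}
Let $\calQ(E) := E + M^\T \dlyap(A_K, E[K]) M$ be the $Q$-function of $K$ for the
stage cost $E \in \Sym^p$. Since $\calQ(E)[K] = \dlyap(A_K,E[K])$, the linear map
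$\calQ$ is the inverse of $Q \mapsto Q - M^\T Q[K] M$. It preserves the
semidefinite order, and $\calQ(C) = Q_K$. From $\pm E \preceq (\norm{E}/\mu) C$
and $\norm{V_K} \leq 2\kappa\mu$ we obtain
\begin{align}
  \pm\calQ(E) \preceq \frac{\norm{E}}{\mu}\, Q_K \:, \qquad
  \norm{\calQ(E)[K]} \leq 2\kappa\norm{E} \:. \label{eq:monotone}
\end{align}
Under the change of variables $Q = \calQ(C+E)$, equation \eqref{eq:perturbed}
becomes
\begin{align*}
  E = \calE\big( V_K + \calQ(E)[K] \big) \:.
\end{align*}
The right side is a contraction in $E$ with constant $2\kappa r \leq 1/2$. Hence
there is exactly one solution, and it satisfies
$\norm{E} \leq 2r\norm{V_K} \leq \theta\mu/2$. Thus \eqref{eq:lstdq} is
nonsingular, and by \eqref{eq:monotone} its solution obeys
$\pm(Q - Q_K) \preceq \frac{\theta}{2} Q_K$. In particular
$Q \succeq (1-\frac{\theta}{2})\mu I$, so the projection satisfies
$0 \preceq \Qh - Q \preceq \frac{\theta}{2}\mu I \preceq \frac{\theta}{2} Q_K$.
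Adding the two errors gives \eqref{eq:sandwich}.
\end{proof}

\section{Analysis for LSPI}
\label{sec:lspi}

We first show that an approximate greedy step is almost as good as playing an
arbitrary policy once and then returning to the current one.

\begin{lem}
\label{lem:improve}
Let $\beta \in (0,1]$ and $\theta := \beta/(24\kappa^2)$. Suppose that $K$ is
admissible and $\Qh$ satisfies \eqref{eq:sandwich}. Then $K_+ := G(\Qh)$ is
stabilizing, and its value function satisfies
\begin{align*}
  V_+ \preceq Q_K[K'] + \beta\mu I \quad \text{for every policy } K' \:.
\end{align*}
\end{lem}

\begin{proof}
Let $W := Q_K[G(Q_K)]$. Then $W \preceq Q_K[K']$ for every $K'$, and in particular
$W \preceq V_K \preceq 2\kappa\mu I$. Because $K_+$ is greedy for $\Qh$,
\begin{align*}
  (1-\theta)\, Q_K[K_+] \preceq \Qh[K_+] \preceq \Qh[G(Q_K)]
  \preceq (1+\theta)\, W \:.
\end{align*}
Hence $Q_K[K_+] \preceq (1+3\theta) W \preceq W + a\, C[K_+]$, where
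$a := 6\theta\kappa \leq 1/4$. Expanding $Q_K[K_+]$ by \eqref{eq:bellman}, we
arrive at the Lyapunov inequality
\begin{align}
  (1-a)\, C[K_+] + A_+^\T V_K A_+ \preceq W \preceq V_K \:. \label{eq:lyapunov}
\end{align}
Iterating it gives $(1-a)\sum_{j \geq 0} (A_+^j)^\T C[K_+] A_+^j \preceq V_K$. As
$C[K_+] \succeq \mu I$, this forces $A_+^j \to 0$. So $K_+$ is stabilizing and
$(1-a)V_+ \preceq V_K$. Inserting this lower bound for $V_K$ into the left side of
\eqref{eq:lyapunov} improves it to $(1-a)V_+ \preceq W$. Therefore
$V_+ \preceq (1+2a)W \preceq W + 4a\kappa\mu I = W + \beta\mu I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lspi}]
Set $\beta := \min\{1, \varepsilon/(4\sqrt{\kappa})\}$ and
$\theta := \beta/(24\kappa^2)$. By \eqref{eq:T}, Theorem~\ref{thm:lstdq} applies
to each block with failure probability $\delta/N$. We work on the event, of
probability at least $1-\delta$, that its conclusion holds for all the blocks.

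\medskip\noindent\emph{Step 1: stability.}
We show by induction that every $K_i$ is admissible, which is clear for $K_0$.
Suppose that $K_0,\dots,K_{i-1}$ are admissible. By Lemma~\ref{lem:improve} and
\eqref{eq:bellman}, $K_i$ is stabilizing, and for every stabilizing $K'$ and every
$j < i$,
\begin{align*}
  V_{j+1} - V_{K'} \preceq A_{K'}^\T (V_j - V_{K'}) A_{K'} + \beta\, C[K'] \:.
\end{align*}
When we unroll this recursion, the error terms form a partial sum of the series
for $\beta V_{K'}$. Hence
\begin{align}
  V_i \preceq (1+\beta) V_{K'} + (A_{K'}^i)^\T (V_0 - V_{K'}) A_{K'}^i \:.
  \label{eq:compare}
\end{align}
The choice $K' = K_0$ gives $V_i \preceq 2V_0$ and completes the induction. Note
that \eqref{eq:compare} also holds for $i = 0$.

\medskip\noindent\emph{Step 2: convergence of the values.}
Now take $K' = K_\star$. Since $V_0 \preceq e^\ell V_\star$ and
$e^\ell - 1 \leq \ell e^\ell \leq \kappa\ell$, we have
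$V_0 - V_\star \preceq \kappa\ell\, V_\star$. Since
$V_\star \preceq \kappa\mu I$, we also have
$A_\star^\T V_\star A_\star = V_\star - C[K_\star] \preceq (1-1/\kappa) V_\star$.
So \eqref{eq:compare} yields
\begin{align*}
  V_\star \preceq V_{N-1} \preceq (1+\gamma) V_\star \:, \qquad
  \gamma := \beta + \kappa\ell\, e^{-(N-1)/\kappa}
  \leq \frac{\varepsilon}{2\sqrt{\kappa}} \:,
\end{align*}
where the last inequality uses \eqref{eq:N}. Consequently
$Q_\star \preceq Q_{N-1} \preceq (1+\gamma) Q_\star$. Put
$\Qbar := \Qh_{N-1}/(1-\theta)$, so that $K_N = G(\Qbar)$. By \eqref{eq:sandwich}
and $3\theta \leq \min\{1,\gamma\}/8$,
\begin{align}
  Q_\star \preceq \Qbar \preceq (1+3\theta)(1+\gamma)\, Q_\star
  \preceq (1+2\gamma)\, Q_\star \:. \label{eq:final}
\end{align}

\medskip\noindent\emph{Step 3: convergence of the policy.}
Fix a unit vector $x$, and let $z := (x, K_\star x)$ and
$y := (0, (K_N - K_\star)x)$. By the definition of $G$, the last $d$ coordinates
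of both $Q_\star z$ and $\Qbar(z+y)$ vanish. Thus
$y^\T Q_\star z = y^\T \Qbar (z+y) = 0$. Using \eqref{eq:final} and the
Cauchy--Schwarz inequality for the form $\Qbar - Q_\star \succeq 0$,
\begin{align*}
  y^\T Q_\star y \leq y^\T \Qbar y = -y^\T (\Qbar - Q_\star) z
  \leq 2\gamma \sqrt{y^\T Q_\star y}\, \sqrt{z^\T Q_\star z} \:.
\end{align*}
Since $z^\T Q_\star z = x^\T V_\star x \leq \kappa\mu$, we conclude that
$\mu\norm{y}^2 \leq y^\T Q_\star y \leq 4\gamma^2\kappa\mu$. As $x$ was arbitrary,
$\norm{K_N - K_\star} \leq 2\gamma\sqrt{\kappa} \leq \varepsilon$.
\end{proof}

\end{document}
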